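# Stateless Option Models with No Tractable One-step Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictive state representation (PSR) that answers only questions about options can be far smaller than a model of the whole system. We ask whether this saving is available to a *one-step model*, which is rolled forward one primitive action at a time and may be wrong about everything except the options. We show that it is not. We give a fixed finite set of options, each lasting at most two steps, and a system whose option-level PSR has a single core test, yet every exact one-step model is uncomputable. Matching the outcomes of $H$ options to within total variation distance 0.99 requires $2^{H^{\Omega(1)}}$ core tests, even when the options are drawn independently at random. Doing so for every option sequence is PSPACE-hard. Conversely, a near-optimal one-step model can always be computed from the option-level PSR in polynomial space. Hence polynomial-size one-step models always exist if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

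---

Wolfe and Singh (2006) asked whether the cost of a predictive model can be governed by the questions put to it, however complicated the world behind those questions may be. They proved that a linear PSR for a class of options never needs more core tests than a PSR for the whole system, and they gave domains where it needs far fewer. Their option-level model jumps from the end of one option to the end of the next. They remarked, in their footnote 5, that it is unclear how its predictions could be updated in between.

If the updated predictions are to be conditional probabilities in a single system, then such an update is a one-step model. This suggests another way to let the questions set the cost of a model: keep an ordinary one-step model, but require it to be correct only on the chosen questions. Much later work on model-based reinforcement learning takes this route (Grimm et al., 2020; Schrittwieser et al., 2020). It is natural to expect it to succeed, since the model may invent any primitive dynamics that give the right answers.

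In this paper, we determine the worst-case cost of this route. When the options have bounded duration and their predictions have a small PSR, one-step modeling can always be done in polynomial space, whatever the true system. It can be PSPACE-hard even when the option-level PSR is a constant table. We also prove unconditional lower bounds, which show that the rank inequality of Wolfe and Singh has no computable converse.

## 1. Background and Definitions

Let $A$ and $O$ be finite sets of actions and observations. A *system* $\sigma$ specifies the probability $\sigma(o|h,a)$ of observing $o$ upon taking $a$ after the primitive history $h$. Its *system-dynamics matrix* $\mathcal D$ holds the prediction $p(t|h)$ of each test $t$ from each history $h$. The *rank* of the system is the rank of $\mathcal D$. This is the number of core tests in a minimal linear PSR, and it is at most the number of states in any POMDP for the system (Littman et al., 2002; Singh et al., 2004).

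We use the class of options (Sutton et al., 1999) for which Wolfe and Singh proved $rank(\mathcal D^\Omega)\le rank(\mathcal D)$, where $\mathcal D^\Omega$ is the option-level matrix. An option's policy may be randomized, but it sees only what has happened since the option started. Termination is determined by the observations since that start. In addition, our options have bounded duration and can start anywhere.

Fix a finite set $\Omega$ of options. An *option history* $z=\omega_1o_1\ldots\omega_ko_k$ records the options taken and the last observation, or *outcome*, of each. We write $p_\sigma(z)$ for its prediction from the null history. These numbers determine $\mathcal D^\Omega$.

An *option model* $\psi$ is a linear PSR that assigns valid probabilities $\psi(z)$ to option histories. A system $\sigma$ *realizes* $\psi$ if $p_\sigma=\psi$. We call $\psi$ *stateless* if

$$\psi(\omega_1o_1\ldots\omega_ko_k)=\prod_i\psi(o_i|\omega_i).$$

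A stateless model has rank one, and it can be learned by counting the outcomes of each option.

### 1.1. One-step Models and Their Error

A *one-step model* has an internal state. Given a primitive action, it randomly produces an observation and a new state. It is not told which option supplied the action. We assume that only finitely many states are reachable in any finite number of steps. Every one-step model defines a system, and every system is a one-step model whose state is the history.

A *simulator of size $s$* is a one-step model given by a Boolean circuit with $s$ gates and inputs. The circuit maps a memory string, an action and fresh random bits to a new memory string and an observation. Its memory may hold the entire history, so simulators of polynomial size cover every polynomial-time architecture.

An option-level policy $\pi$ chooses each option from the option history so far. Let $\pi(z)$ be the product of the probabilities of its choices along $z$. We define

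$$err_H(\sigma,\pi)=\sum_{|z|=H}\pi(z)\,\big(\psi(z)-p_\sigma(z)\big)_+,\qquad err_H(\sigma)=\max_\pi err_H(\sigma,\pi).$$

The first quantity is the total variation distance between the two distributions on option histories of length $H$. Errors in primitive predictions carry no penalty of their own.

## 2. From Options Back to Primitive Actions

A stateless option model can force a one-step model to have state. Different option sequences can produce the same primitive actions, and the one-step model must satisfy all of them with a single response.

We write $\langle w_1,\ldots,w_k\rangle$ for the option that privately picks one of $k$ equally long action words, uniformly at random, and executes it. Our systems have a special action *ask*. For a given one-step model, $g(w)$ is the probability of observing 1 on *ask* after the action word $w$, summed over all intermediate observations.

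**Example:** The actions are $b,\alpha,\bar\alpha$ and *ask*. The first three produce observation 0. The action *ask* looks for the latest $\alpha$ or $\bar\alpha$ since the previous *ask*. It returns 1 if this is $\alpha$, returns 0 if it is $\bar\alpha$, and flips a fair coin if there is neither. The options are

$$b,\qquad ask,\qquad \alpha\cdot ask,\qquad \langle\alpha,\bar\alpha\rangle,\qquad\langle\alpha b,\;b\bar\alpha\rangle .$$

The option model is stateless: *ask* is always a fair coin, $\alpha\cdot ask$ always ends in 1, and the other options always end in 0. However, any realization must satisfy

$$g(b^k\alpha)=1,\qquad g(b^i\alpha b^j)+g(b^i\bar\alpha b^j)=1,\qquad g(b^i\alpha b^{j+1})+g(b^{i+1}\bar\alpha b^j)=1 .$$

These equations give $g(\alpha b^k)=1$ and $g(\bar\alpha b^k)=0$ for every $k$. Every realization must therefore remember one bit for arbitrarily long. □

Our main result is that the same mechanism can force a one-step model to carry out an entire computation. Below, TQBF is the PSPACE-complete problem of deciding quantified Boolean formulas.

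**Theorem 1.** *There are a finite action set, a finite set $\Omega$ of options lasting at most two steps, a realizable stateless option model $\psi$ with $O=\{0,1\}$, and a constant $c>0$ with the following properties.*

*(a) For every large $H$ there is a distribution on $\Omega$ such that, if $\pi$ draws its options independently from that distribution, every system with $err_H(\sigma,\pi)\le0.99$ has rank at least $2^{H^c}$.*

*(b) There is a polynomial $H(n)$ such that any simulator of size $s$ with error at most 0.99 on every fixed sequence of $H(n)$ options yields a circuit of size $s\cdot poly(n)$ for TQBF on $n$-bit inputs.*

*(c) No system with computable predictions realizes $\psi$.*

The true system in Theorem 1 necessarily has infinite rank. Restricting attention to finite systems does not give a usable bound either.

**Theorem 2.** *No computable function of $(\Omega,\psi)$ bounds the least rank of a system realizing $\psi$. This holds even when $\psi$ is stateless, the options last at most two steps, and some finite POMDP realizes $\psi$.*

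We develop the construction in Section 3 and finish both proofs in the Appendix. There we also show that both theorems hold for *deterministic* closed-loop options lasting at most four steps, with eight observations.

Two features of the setting are essential. First, some option must last more than one step. Otherwise any realizable stateless model is realized by a memoryless system, which repeats the first-step behavior of the true one.

Second, the model must not know which option is running. Suppose it is told, as in the hierarchical PSR of Wolfe and Singh. It can then draw the outcome from $\psi$ and emit a stored observation string that ends the option with that outcome. This reproduces $\psi$ exactly with little more memory than $\psi$ itself uses.

## 3. Options That Check a Computation

**Configurations and Bounds:** Let $\Gamma$ be a finite set of *tape letters* that includes $0,1,\#,\vdash,\square$ and a padding letter $\diamond$. There is also a finite set of *head letters*, which come in pairs $q,\bar q$ and include $\alpha$ and $\beta$. The actions are the tape letters, the head letters and *ask*.

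A *configuration* is a word with one head letter and any number of tape letters. For a configuration $c$, we obtain $\bar c$ by exchanging its head letter for the other member of the pair. Throughout, $u$ and $v$ range over $\Gamma^*$. A *valuation* is a function $V$ from configurations to $[0,1]$ such that

$$V(\bar c)=1-V(c),\qquad V(u\alpha v)=1,\qquad V(u\beta v)=V(u\diamond\beta v).$$

A *bound* $(w_1,w_2,w_3,w_4;\theta)$ consists of a number $\theta\in\{2,3\}$ and four configurations. They have a common length, either one or two, and none ends in $\diamond$. A valuation *satisfies* the bound if

$$\sum_{j=1}^4V(uw_jv)\le\theta\qquad\text{for all }u,v.$$

**The Options:** Given a finite list of bounds, add a new pair of head letters $\xi,\bar\xi$ for each bound. The letter $\xi$ will act as a slack variable. The options are:

1. Each single tape letter, and the single action *ask*.
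2. The word $\alpha\cdot ask$.
3. $\langle q,\bar q\rangle$ for each pair of head letters.
4. $\langle\alpha b,\;b\bar\alpha\rangle$ for each $b\in\Gamma\setminus\{\diamond\}$.
5. For each bound, the uniform choice from eight words: $w_1,\ldots,w_4$, then $\theta$ copies of $\xi$, then $4-\theta$ copies of $\alpha$. If the $w_j$ have length two, use $\xi\square$ and $\alpha\square$ instead.
6. The option that takes $\beta$ or $\diamond$ with equal probability and stops if it observes 0. Otherwise it takes $\bar\beta$ and stops.

Let $\psi$ be the stateless model in which *ask* is a fair coin, the options $\diamond$ and $\alpha\cdot ask$ have outcome 1, and all others have outcome 0.

**Lemma 3.** *If some valuation $V$ satisfies all the bounds, then $\psi$ is realizable.*

*Proof.* Extend $V$ to each slack letter by

$$V(u\xi v)=1-\frac1\theta\sum_jV(uw_jv)\in[0,1].$$

For a bound of length two, write $\xi\square$ in place of $\xi$ here, and give value 0 to the remaining configurations containing $\xi$. Barred configurations receive complementary values.

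Define a system $\sigma_V$ as follows. The action $\diamond$ produces 1, and all other actions except *ask* produce 0. On *ask*, consider the actions since the previous *ask*, or since the start. If they include no head letter, flip a fair coin. Otherwise replace every head letter but the last by $\square$, obtaining a configuration $c$, and produce 1 with probability $V(c)$.

Every option other than *ask* has the outcome prescribed by $\psi$. In particular, option 6 executes $\beta$ or $\diamond\bar\beta$ and ends in 0.

Now consider the option *ask*. If no option of types 3–6 has run since the previous *ask* action, the outcome is a fair coin. Otherwise, condition on the primitive history before the latest such option. Its choice of word is uniform, and no outcome since then depends on that choice. Each of its words contains exactly one head letter, and only tape letters have followed. The probability of outcome 1 is therefore the average of $V(uwv)$ over its words $w$, for some fixed $u,v$.

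For types 3, 4 and 6, this average is $1/2$ by the definition of a valuation. For type 5, the eight values sum to $\theta+(4-\theta)=4$. □

**Machines:** A *machine* is a finite set of instructions $w\Rightarrow(w_0,w_1)$. The three words are unbarred configurations of a common length, one or two. We require that $w$ does not end in $\diamond$ and that $w_0,w_1$ contain no $\diamond$.

In a configuration $uwv$, a player may choose this instruction. A fair coin then selects $uw_0v$ or $uw_1v$. The player wins on reaching a configuration with head letter $\alpha$, and loses by getting stuck or playing forever. Let $val(c)$ be the supremum of the winning probability from $c$. This describes one-tape Turing machines with both nondeterministic and random steps. A head letter records a control state and a scanned symbol, and a deterministic step has $w_0=w_1$.

Each instruction contributes the bound $(\bar w,\bar w,w_0,w_1;2)$, which says that

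$$V(uwv)\ge\tfrac12\big(V(uw_0v)+V(uw_1v)\big).$$

The function $val$ satisfies these inequalities. We may also declare two head letters $q_0,q_1$ to be *opposed*, which contributes the bound $(q_0,q_0,q_1,q_1;3)$. We do so only when $val(uq_0v)+val(uq_1v)\le3/2$ for all $u,v$.

**Checks:** A *check* is an option sequence of one of two forms:

- The letters of $u$, one option of type 3, 4 or 5, the letters of $v$, and *ask*. Its *target* is $1/2$.
- The letters of $u$, followed by $\alpha\cdot ask$. Its target is 1.

The *size* of a check is the number of primitive actions before *ask*. The actions of a check do not depend on the observations. For any function $g$ from action words to $[0,1]$, the *residual* of a check is the average of $g$ over the words it generates before *ask*, minus its target.

**Lemma 4.** *Suppose that all checks of size $m$ have residuals at most $\eta$ in absolute value. The following hold for configurations of length $m$.*

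*(i) For each bound and each $\diamond$-free $v$, we have $\sum_j g(uw_jv)\le\theta+16m\eta$.*

*(ii) If $c$ has no $\diamond$ to the right of its head, and the player can win from $c$ within $T$ steps whatever the coins show, then $g(c)\ge1-10Tm\eta$.*

*(iii) If $q_0,q_1$ are opposed and (ii) applies to $uq_b$ with $T\ge1$, then $g(uq_b)-g(uq_{1-b})\ge\frac12-28Tm\eta$.*

*Proof.* Type 3 gives $|g(c)+g(\bar c)-1|\le2\eta$. Together with type 4, this gives $g(u\alpha bv)\ge g(ub\alpha v)-4\eta$ for $b\neq\diamond$. Move $\alpha$ to the right end, where type 2 gives $g\ge1-\eta$. It follows that $g(u\alpha v)\ge1-4m\eta$ whenever $v$ is $\diamond$-free.

The eight values in a check of type 5 sum to at most $4+8\eta$, and the slack values are nonnegative. Thus

$$\sum_jg(uw_jv)\le4+8\eta-(4-\theta)(1-4m\eta)\le\theta+16m\eta,$$

which is (i).

Instructions never put $\diamond$ to the right of the head. So for an instruction taking $c$ to $(c_0,c_1)$, part (i) gives

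$$g(c)\ge1-2\eta-g(\bar c)\ge\tfrac12\big(g(c_0)+g(c_1)\big)-10m\eta .$$

If a winning play lasts $T$ steps, summing these losses costs $10Tm\eta$, and its last configuration costs a further $4m\eta$. We count the recognition of that last configuration as one of the $T$ steps, here and below. Induction along the winning strategy then proves (ii).

Finally, (i) gives $g(uq_0)+g(uq_1)\le3/2+8m\eta$. Subtracting this from twice the inequality in (ii) proves (iii). □

This proof uses only the checks for the configurations and bounds encountered in the winning play, along with those that move $\alpha$ rightward from each such bound.

**From Large Error to Small Residuals:** A model may change its behavior after seeing which checks are being run, so repeating one check need not expose it. The next lemma handles this.

For an internal state $s$, let $g_s$ be the function $g$ of the model started in $s$, and let $e_s(\kappa)$ be the residual of check $\kappa$. For a distribution $\nu$ on states, define $g_\nu$ and $e_\nu$ by averaging.

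**Lemma 5.** *Let $\mu$ be a distribution on blocks of $m+1$ options. For a check $\kappa$ of size $m$, let $\mu(\kappa)$ be the probability that the block begins with $\kappa$. Let $\pi_\mu$ execute independent blocks from $\mu$. If $H\ge(m+1)\lceil48/\delta^2\rceil$ and $err_H(\sigma,\pi_\mu)\le0.99$, then some distribution $\nu$ on the states reachable within $2H$ steps satisfies*

$$\sum_\kappa\mu(\kappa)\,|e_\nu(\kappa)|\le\delta .$$

*Proof.* Suppose not. By the minimax theorem, there are numbers $f(\kappa)\in[-1,1]$ such that

$$\sum_\kappa\mu(\kappa)f(\kappa)e_s(\kappa)>\delta\qquad\text{for every such state }s.$$

A block begins with at most one check, since a check ends at its first *ask*. If it begins with $\kappa$, give it the score $f(\kappa)(o-\tau)$, where $o$ is the last outcome of $\kappa$ and $\tau$ is its target. Otherwise give it score 0.

Scores lie in $[-1,1]$. Conditioned on all earlier blocks, the mean score exceeds $\delta$ under the model and equals 0 under $\psi$. Let $N=\lceil48/\delta^2\rceil$, and consider the event that the first $N$ scores sum to more than $N\delta/2$. We have $e^{-N\delta^2/8}\le e^{-6}$. By the Azuma–Hoeffding inequality, the event has probability at least $1-e^{-6}$ under the model and at most $e^{-6}$ under $\psi$. The error is then at least $1-2e^{-6}>0.99$, a contradiction. □

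## 4. A One-step Model in Polynomial Space

We now show that Theorem 1(b) cannot be strengthened beyond PSPACE. The algorithm sees only $\Omega$ and $\psi$. An outer learner searches for option-level policies that expose errors, and an inner learner fits a system to each such policy. Both run multiplicative weights at every decision point, as in Even-Dar et al. (2009).

Consider a finite tree of decision nodes and chance nodes, with fixed positive probabilities on the chance edges. Each decision node has at most $k$ children, and each path has at most $d$ decision nodes. A *strategy* assigns a distribution on children to each decision node.

In round $t$, a learner picks a strategy $x_t$ and then receives a payoff function from leaves to $[0,1]$. Let $F_t(x)$ be the expected payoff of strategy $x$. Let $Q_t(v,i)$ be the expected payoff from moving to child $i$ of node $v$ and following $x_t$ thereafter.

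The learner rounds $Q_t$ down to a multiple $\hat Q_t$ of $1/B$. At each node, it forms the distribution

$$p_t(i|v)\propto\prod_{\tau<t}\big(1+\gamma\hat Q_\tau(v,i)\big).$$

It obtains $x_t(\cdot|v)$ by rounding this to a distribution with denominator $B$, changing each entry by at most $1/B$.

**Lemma 6.** *There are powers of two $1/\gamma,B,N$, each polynomial in $d,k,1/\epsilon$, such that every strategy $x$ satisfies $\frac1N\sum_{t\le N}\big(F_t(x)-F_t(x_t)\big)\le\epsilon$.*

*Proof.* For gains in $[0,1]$ and $\gamma\le1/2$, the multiplicative weights guarantee (Arora et al., 2012) states that

$$\sum_t\sum_jp_t(j|v)\hat Q_t(v,j)\ge\sum_t\hat Q_t(v,i)-\gamma N-\frac{\ln k}{\gamma}\qquad\text{for every }i.$$

Including both roundings, the average regret at each node is at most $\gamma+\frac{\ln k}{\gamma N}+\frac{k+2}B$. Choose the parameters to make this at most $\epsilon/d$.

Let $\rho_x(v)$ be the probability that $x$ reaches $v$. Telescoping along a play of $x$ gives

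$$F_t(x)-F_t(x_t)=\sum_v\rho_x(v)\sum_i\big(x(i|v)-x_t(i|v)\big)Q_t(v,i).$$

The weights $\rho_x(v)$ do not depend on $t$ and sum to at most $d$. Averaging over $t$ proves the lemma. □

**Theorem 7.** *Suppose we are given options as finite decision trees, an option model $\psi$, and the integers $H$ and $1/\epsilon$ in unary. Suppose all parameters are rational. Then there is a one-step model $\sigma$ with*

$$err_H(\sigma)\le\min_{\sigma^*}err_H(\sigma^*)+\epsilon$$

*that can be run in space polynomial in the input length. In particular, its error is at most $\epsilon$ if any system realizes $\psi$.*

*Proof.* Let $\ell$ bound the durations. Only the first $\ell H$ steps matter, so the minimum is attained by compactness. Let $\sigma^*$ attain it, with error $\Delta$.

*Inner learner.* Fix an option-level policy $\pi$. Let the agent execute $H$ options and then repeat a fixed action until $\ell H$ steps have passed. Under any system $\sigma$, the joint probability of a primitive history $h$ and an option history $z$ has the form

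$$a_\pi(h,z)\prod_i\sigma(o_i|h_{<i},a_i),$$

where $a_\pi$ does not depend on $\sigma$. The same holds for prefixes. Thus neither the distribution of the next action given the primitive history, nor that of $z$ given the complete $h$, depends on $\sigma$.

Primitive histories therefore form a tree in which actions are chance moves and observations are decisions. The strategies in this tree are systems. In round $t$, with current system $\sigma_t$, let

$$E_t=\{z:p_{\sigma_t}(z)<\psi(z)\},$$

and give leaf $h$ the payoff $Pr(z\in E_t\,|\,h)$. The probability of $E_t$ under $\psi$ exceeds that under $\sigma_t$ by exactly $err_H(\sigma_t,\pi)$. Hence

$$F_t(\sigma^*)-F_t(\sigma_t)\ge err_H(\sigma_t,\pi)-\Delta .$$

By Lemma 6, the best of polynomially many $\sigma_t$ has $err_H(\sigma_t,\pi)\le\Delta+\epsilon/2$.

*Outer learner.* Now take the tree of option histories, in which options are decisions and outcomes are chance moves drawn from $\psi$. Its strategies are option-level policies, extended by a fixed choice at histories that $\psi$ rules out.

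In round $j$, apply the inner learner to the current policy $\pi_j$, obtaining $\sigma^j$. Give leaf $z$ the payoff $\big(1-p_{\sigma^j}(z)/\psi(z)\big)_+$. Then $F_j(\pi)=err_H(\sigma^j,\pi)$ for *every* policy $\pi$. By Lemma 6, after polynomially many rounds $N$, every $\pi$ satisfies

$$\frac1N\sum_jerr_H(\sigma^j,\pi)\le\frac1N\sum_jerr_H(\sigma^j,\pi_j)+\frac\epsilon2\le\Delta+\epsilon .$$

Let $\sigma$ draw $j$ uniformly at the start and then follow $\sigma^j$. Its error is at most $\Delta+\epsilon$ by convexity.

*Space.* The procedure defines polynomially many tables, including strategies, predictions, errors and rounded $Q$-values. Each table is indexed by strings of polynomial length. Each entry is obtained from the input and earlier tables by polynomially many operations. An operation is an arithmetic step, a comparison, a rounding, or a sum over histories of products of polynomially many entries.

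All strategies have denominator $B$, so the terms in each such sum have a common denominator of polynomial length. The sum can therefore be accumulated exactly in polynomial space. We store no table, and instead recompute an entry whenever it is needed. The recursion has polynomial depth, so the total space is polynomial. □

**Corollary 8.** *The following are equivalent, where $(\Omega,\psi)$ ranges over realizable option models with rational parameters.*

*(i) Every $(\Omega,\psi)$ has simulators of size $poly(H)$ with $err_H\le0.99$.*

*(ii) Every $(\Omega,\psi)$ has simulators of size $poly(H,1/\epsilon)$ with $err_H\le\epsilon$.*

*(iii) $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 1(b). Under (iii), the numbers $\sigma^j(o|h,a)$ in Theorem 7 have polynomial-size circuits. A simulator stores $j$ and $h$ and samples from these numbers. The sampling is exact because $N$ and $B$ are powers of two. □

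## 5. Related Work

Grimm et al. (2020) formalized the aim of making a one-step model correct only for chosen policies and value functions. Talvitie and Singh (2011) instead maintained selected predictions without a generative model. Recent models that jump over many steps (Farebrother et al., 2026; Luo & Li, 2026) aim to shorten planning and avoid accumulated rollout error. Our results identify a further reason for such models: an accurate one-step substitute of reasonable size need not exist, however it is trained. Zhu et al. (2024) proved a separation in the other direction, with simple transitions and an optimal value function that lacks small constant-depth circuits.

The closest complexity result we know is due to Dwork et al. (2021). Against tests that see only samples, there is always a predictor whose complexity depends on the tests alone (see also Trevisan et al., 2009). Dwork et al. showed that this fails for polynomial-time tests that query the predictor, at inverse-polynomial accuracy, unless BPP = PSPACE. We share their idea that cheap consistency tests can force an expensive computation. Here the tests are single trajectories of two-step options, the correct outcome distributions form a constant table, and the error may be 0.99.

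Holroyd and Liggett (2016) constructed stationary proper colorings of the integers in which well-separated sets of sites are independent. By a result of Schramm presented there, no such coloring is a finite hidden Markov process. This is an earlier case where simple local requirements exclude every finite model, although their colorings are easy to sample.

Our use of a marked letter to impose rewriting rules in every context is adapted from Umirbaev's (1993) work on subalgebras of free algebras. We also rely on Shamir's (1992) interactive proofs, Adleman's (1978) method of fixing random bits, and the standard spectral bound for the inner product matrix. Multiplicative weights has been used before to obtain PSPACE upper bounds, for example by Jain et al. (2011).

## 6. Conclusion

We have shown that an option-level PSR with one core test can be impossible to reproduce by any computable one-step model, and PSPACE-hard to reproduce approximately. Polynomial space always suffices for options of bounded duration. Thus the working space of a one-step model can be made to depend on the questions alone, but polynomial size is unattainable in general unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

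These are worst-case results, and our systems are built for the purpose. We have not determined the best exponent in Theorem 1(a). We also do not know whether the computational hardness in Theorem 1(b) persists when options are drawn independently at random.

## Appendix

**Bounding the Rank:** Let $\langle x,y\rangle_2$ denote the inner product modulo two of $x,y\in\{0,1\}^n$.

**Lemma 9.** *Let $\nu$ be a distribution on finitely many histories of a system of rank $R$. Given action words $u_x$ and $v_y$, put*

$$G(x,y)=g_\nu(u_xv_yq_0)-g_\nu(u_xv_yq_1).$$

*If $(-1)^{\langle x,y\rangle_2}G(x,y)\ge1/4$ for at least nine tenths of the pairs, then $R\ge2^n/64$.*

*Proof.* Starting from $\nu$ and executing $u_x$ gives a mixture of rows of $\mathcal D$ that depends only on $x$. The rest of the expression is a signed sum of columns that depends only on $y$. So $rank(G)\le R$.

The matrix $W(x,y)=(-1)^{\langle x,y\rangle_2}$ has operator norm $2^{n/2}$. The entries of $G$ lie in $[-1,1]$, so its trace norm is at most $\sqrt R\,2^n$. Therefore

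$$4^n\Big(\frac9{40}-\frac1{10}\Big)\le\sum_{x,y}W(x,y)G(x,y)\le2^{n/2}\sqrt R\,2^n,$$

which gives the claim. □

**The System of Theorem 1:** We use three pairs of machines, with disjoint head letters apart from $\alpha$. Each starts to the right of its input and never moves right of that starting cell.

*Inner product.* From $\vdash x\#y\,q_b$ with $|x|=|y|=n$, a deterministic machine marks one bit of $x$ and one of $y$. It shuttles between the marks, advances them, and accumulates the inner product in its control state. It leaves the other bits unchanged. After $O(n^2)$ steps, it wins exactly when $\langle x,y\rangle_2=b$. On any tape, the runs from $q_0$ and $q_1$ agree until the verdict, so at most one wins. We declare them opposed.

*Quantified formulas.* By Shamir's theorem, every language in PSPACE has a polynomial-time public-coin verifier. Some prover makes it accept each member with probability 1, and no prover makes it accept a nonmember with probability above $1/2$. Take such verifiers for TQBF and for its complement.

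From head letter $q'_b$, our machine checks that the tape to its left ends in $\vdash x\square^k$ for some bit string $x$. Using only these cells, it runs the verifier for TQBF if $b=1$, and the other verifier if $b=0$. The player supplies the prover's messages, and wins if the verifier accepts. The machine gets stuck if the format is wrong or it runs out of room. On any tape, one of the two values is at most $1/2$, so we declare $q'_0,q'_1$ opposed.

*Programs.* From head letter $r_b$, a deterministic machine checks that the tape to its left ends in $\vdash x\diamond^k$, overwriting each $\diamond$ with $\square$. It then runs the program with code $x$ on empty input, using only these cells. It wins if the program halts there with output $b$. We add the two bounds

$$(\bar\beta,\bar\beta,r_1,r_1;2)\qquad\text{and}\qquad(\beta,\beta,r_0,r_0;2).$$

Set $V(u\beta v)=1$ if $u$ ends in $\vdash x\diamond^k$ for some $k\ge0$ and program $x$ halts with output 1. Otherwise set $V(u\beta v)=0$. On all other unbarred configurations, set $V=val$.

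This defines a valuation, since appending $\diamond$ to $u$ does not change $V(u\beta v)$. If $r_b$ wins in the context $u,v$, then $V(u\beta v)=b$, so the two added bounds hold. The bounds for instructions and opposed pairs hold as noted above. By Lemma 3, the resulting stateless model $\psi$ is realizable.

*Proof of Theorem 1(a).* Let $n\ge2$ and $m=2n+3$. Let $T=O(n^2)$ bound the steps of the inner product machine, and put $\eta=1/(112Tm)$. Draw options independently, giving probability $(1-1/n)/2$ to each of the letters 0 and 1. Divide the remaining probability $1/n$ equally among the other options. Let $\mu$ be the resulting distribution on blocks.

Let $K(x,y)$ be the set of checks used in proving Lemma 4(iii) for the winning start $\vdash x\#y\,q_b$. In each of these checks, the options 0 and 1 spell $xy$ with $O(1)$ bits deleted, and there are $O(1)$ other options. So there is a constant $C$ such that each of these checks has $\mu(\kappa)\ge4^{-n}n^{-C}$ and belongs to $K(x,y)$ for at most $n^C$ pairs.

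Apply Lemma 5, with histories as states and $\delta=\eta/(10n^{2C})$. This needs only $H\ge poly(n)$. For uniformly random $x,y$,

$$Pr\big(\exists\kappa\in K(x,y):|e_\nu(\kappa)|>\eta\big)\le\frac{n^{2C}}{\eta}\sum_\kappa\mu(\kappa)|e_\nu(\kappa)|\le\frac1{10}.$$

For all remaining pairs, Lemma 4(iii) gives a margin of $1/4$. Lemma 9, with $u_x={\vdash}x\#$ and $v_y=y$, now gives rank at least $2^n/64$. Take $n=\lceil H^c\rceil+6$ for a sufficiently small constant $c$. □

*Proof of Theorem 1(b).* Choose $m$ and $T$, polynomial in $n$, so that both verifiers have enough room and time on $n$-bit inputs. Write $c_b(x)={\vdash}x\square^{m-n-2}q'_b$. Put $\eta=1/(112Tm)$ and $H(n)=(m+1)\lceil48/\eta^2\rceil$.

The error under any $\pi_\mu$ is an average of errors on fixed option sequences, so it is at most 0.99. Padding checks into blocks, Lemma 5 shows that for every distribution $\mu$ on checks, some $\nu$ has $\sum_\kappa\mu(\kappa)|e_\nu(\kappa)|\le\eta$. This expression is linear in $\mu$ and convex in $\nu$. By the minimax theorem, a single $\nu$ has $|e_\nu(\kappa)|\le\eta$ for all checks of size $m$.

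By Lemma 4(iii), the difference $g_\nu(c_1(x))-g_\nu(c_0(x))$ is at least $1/4$ if $x\in$ TQBF, and at most $-1/4$ otherwise. Estimate it from $O(n)$ independent runs of the simulator, each started in a state drawn from $\nu$. By Hoeffding's inequality, the estimate has the wrong sign with probability below $2^{-n}$.

Some fixed choice of starting states and random bits is therefore correct for every $x$. Hardwiring that choice gives a circuit of size $s\cdot poly(n)$. □

*Proof of Theorem 1(c).* Let $\sigma$ realize $\psi$, and define $g$ from the null history. All residuals are zero.

After any tape word $u$, the action $\diamond$ produces 1 almost surely, by option type 1. The action $\beta$ produces 0 almost surely, by type 3. So option 6 executes $\beta$ or $\diamond\bar\beta$ in $\sigma$ as well. Following it by *ask* gives $g(u\beta)+g(u\diamond\bar\beta)=1$, and hence $g(u\beta)=g(u\diamond\beta)$.

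Suppose program $x$ halts with output $b\in\{0,1\}$. For large $k$, Lemma 4(ii) gives $g({\vdash}x\diamond^kr_b)=1$. Lemma 4(i), applied to the two added bounds, then gives $g({\vdash}x\diamond^k\beta)=b$. Consequently $g({\vdash}x\beta)=b$.

This number is a finite sum of primitive predictions. If those could be computed to any requested precision, we could computably separate the programs that halt with output 0 from those that halt with output 1. These two sets are recursively inseparable. □

**Finite Systems:** We use the freedom in Lemma 3 to choose a valuation other than $val$.

*Proof of Theorem 2.* From a Turing machine $M$ with a one-way infinite tape, build one opposed pair of deterministic machines with starting letters $q_0,q_1$. Each first simulates $M$ on empty input, on a second track that grows leftward from the starting cell. It gets stuck if a needed new cell is missing or has a nonblank second track. If $M$ halts, it runs the inner product machine on the first track, getting stuck if it would leave the cells already visited. The resulting $(\Omega,\psi)$ is computable from $M$.

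Suppose $M$ halts after visiting $S$ cells. Let $Z$ be the set of configurations reachable from starts $uq_bv$ that do not win. Set $V=0$ on $Z$, and $V=1$ on all other unbarred configurations.

The set $Z$ is closed under instructions and contains no configuration with head letter $\alpha$ or $\beta$. In every context, it contains at least one of the two starts. So $V$ is a valuation that satisfies all the bounds.

A run reads and changes at most $S$ cells. Hence $Z$ is a finite union of sets of the forms $\Gamma^*c\,\Gamma^*$ and $c\,\Gamma^*$. It follows that $V$, including its slack values, takes finitely many values and is computed by a finite automaton. The system $\sigma_V$ of Lemma 3 is therefore a finite POMDP.

For $S\ge5$, let $n=\lfloor(S-3)/2\rfloor$, and pad ${\vdash}x\#y\,q_b$ on the left to length $S$. Any realization has zero residuals, so Lemmas 4 and 9 show that its rank is at least $2^n/64$. A computable bound on the least rank would give a computable bound on $S$ for every halting $M$. This would decide the halting problem. □

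**Deterministic Options:** Enlarge $O$ to $\{0,\ldots,7\}$. Add an action *flip*, which produces a uniform observation and is otherwise ignored by the true system. In every option, insert *flip* before each action.

Each randomized option chooses among $k\in\{2,8\}$ branches. Replace it by $k$ deterministic options, indexed by $j$. Option $j$ reads the observation $i$ from its first *flip* and takes branch $i+j\bmod k$. In the true system, each of these behaves like the original option, and its outcome does not reveal $i$. So the option model remains stateless, and a finite system remains finite.

Given any one-step model $\sigma'$ for the new problem, define a model $\sigma$ for the old one. It inserts *flip* before each action, discards the observation from *flip*, and reports any other nonzero observation as 1. If $j$ is drawn uniformly, the branch is uniform and independent of $i$ and of the model's state, however $\sigma'$ generates $i$.

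Now take any policy that chooses its options in advance, and let the corresponding new policy also draw each $j$ uniformly. Both the model's distribution and the true distribution for the old problem are images of those for the new problem under the same map. Thus the error of $\sigma$ is at most that of $\sigma'$.

The system-dynamics matrix of $\sigma$ consists of linear combinations of the rows and columns of that of $\sigma'$, so its rank is no larger. Its simulator is larger by at most a constant factor, and computability is preserved. Theorems 1 and 2 therefore hold for these deterministic options, which last at most four steps.
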